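# Block Replication Undersmooths Black-Box Models at the Optimal Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the plug-in estimator from a self-tuning regression learner can be made efficient by changing only how often each observation appears. For a functional of derivative order $\zeta$ and a regression function of smoothness $\beta$ in dimension $d$, Yu, Mukherjee, Banerjee and Ritov (2026) state efficiency of uniform replication for $\beta>3\zeta+d$. We replicate small spatial blocks instead. This steers the cross-validated bandwidth of a Nadaraya–Watson or local polynomial learner to a prescribed undersmoothed order, while adding an arbitrarily small fraction of rows. With sufficient polynomial degree, the plug-in is efficient for $\beta>2\zeta+d$, adaptively and without logarithmic loss. We prove that no fit computed without reference to the functional has a lower threshold. A second scheme covers nonlinear learners using $o(\sqrt n)$ rows, and reaches $\beta>2\zeta+d/2$ when the functional has a smooth gradient.

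## 1 INTRODUCTION

Let $(X_i,Y_i)_{i\le n}$ be i.i.d., with $X_i\in\Omega=[0,1]^d$ and $Y_i=f(X_i)+\varepsilon_i$. The target is a smooth functional $\tau(f)$. A learner `Alg` that tunes itself for prediction usually smooths too much for the plug-in $\tau(\hat f)$ to be efficient. The classical remedy is to undersmooth (Goldstein and Messer, 1992), which requires access to the tuning parameter.

Yu et al. (2026) proposed to undersmooth from the outside. Their procedure `Rep` gives $R_n$ copies to a uniformly chosen fraction $\rho_n$ of the sample, so that the learner's own cross-validation picks a smaller bandwidth. Their Theorem 1 gives the order of this bandwidth for the Nadaraya–Watson estimator with two folds, and is derived for $\rho_nR_n\to\infty$. Their Theorem 2 gives the resulting error. They leave open the treatment of nonlinear learners and the design of a leaner scheme that chooses which points to copy.

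**Main contributions:** **(1)** Block replication controls the selected bandwidth for every polynomial degree and number of folds, without looking at the responses (Theorem 1). **(2)** The plug-in is efficient for $\beta>2\zeta+d$. When $\zeta\ge1$, this lowers the earlier threshold, and the rate below it is polynomially faster (Theorem 2). **(3)** Selecting rows before copying them gives efficiency for every learner, linear or not, that is accurate to high order on nearly noiseless data (Theorem 3). **(4)** Both thresholds are optimal among fits that do not depend on $\tau$ (Theorem 4).

| | Efficient if | Error below the threshold | Rows given to `Alg` |
|---|---|---|---|
| Yu et al. (2026), as stated | $\beta>3\zeta+d$ | $n^{-(\beta-\zeta)/(\beta+\zeta+d)}$, up to logarithms | $\gg n$ |
| Theorem 2 | $\beta>2\zeta+d$ | $n^{-\beta/(\beta+2\zeta+d)}$, for $\beta>2\zeta$ | $\le(1+\epsilon)n$ |
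| Theorem 3, smooth gradient | $\beta>2\zeta+d/2$ | not studied | $o(\sqrt n)$ |

**Organization** Section 2 gives the setting and the procedure, Section 3 the results, and Section 4 their limits. Related work and all proofs are in the supplement. The proofs use no result of Yu et al. (2026).

## 2 UNDERSMOOTHING VIA BLOCK REPLICATION

### 2.1 Smooth Functionals and the Plug-in Estimator

Write $\|\cdot\|_j$ and $\|\cdot\|_{j,\infty}$ for the norms of $H^j=W^{j,2}(\Omega)$ and $W^{j,\infty}(\Omega)$. Fix integers $\beta\ge1$ and $\zeta,\gamma\ge0$, and a constant $L\ge1$.

**Assumption 2.1** (model). We have $\|f\|_\beta\le L$. The unknown design density satisfies $0<p_{\min}\le p\le p_{\max}$. The errors are independent of the design, centered and sub-Gaussian, with variance $\sigma^2>0$.

**Assumption 2.2** (SF). There is a gradient $t$ with $\|t\|_\gamma\le L$ such that
$$\Big|\tau(f+u)-\tau(f)-\int tu\Big|\le L\|u\|_\zeta^2\qquad\text{whenever }\|u\|_{\zeta,\infty}\le1/L.$$

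The case $\gamma=0$ is the expansion that Yu et al. apply to $u=\hat f-f$. Their Riesz representer is $t/p$. We call $\hat\tau$ *efficient* if
$$\hat\tau-\tau(f)=S_n+o_P(n^{-1/2}),\qquad S_n=\frac1n\sum_{i=1}^n\frac{t(X_i)}{p(X_i)}\varepsilon_i.$$
In that case $\sqrt n(\hat\tau-\tau(f))\Rightarrow N(0,\sigma^2\int t^2/p)$. Throughout,
$$D=2\zeta+d,\qquad\alpha_\gamma=\min(\beta+\gamma,\,2\beta-2\zeta).$$

### 2.2 An Overview of the Procedure

The procedure takes a target bandwidth $h_0$ and a small constant $\eta$ with $1/\eta\in\mathbb N$.

> **Algorithm 1: Block replication** `BlockRep`$(h_0)$
>
> 1. Let $T=\lceil\log^3n\rceil$. Place an axis-parallel cube $G\subset\Omega$ of side $Th_0$ uniformly at random.
> 2. Tile $G$ by cubes of side $\eta h_0$. In each tile take the concentric *block* of side $\eta^2h_0$. Let $B$ be the union of the blocks.
> 3. With $R=\eta^{-d/2}/|G|$, set
> $$m(x)=\begin{cases}\lceil R\rceil,&x\in B,\\ \lceil\eta^{2d}R\,e^{-\operatorname{dist}(x,G)/h_0}\rceil,&x\notin B.\end{cases}$$
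> 4. Run `Alg` on $m_i=m(X_i)$ copies of each $(X_i,Y_i)$, and return its fit $\hat f$.

Here is the intuition. A copied row appears in both the training and validation sets, so fitting its noise is rewarded. For windows smaller than a block, the total reward is of order $\eta^{d/2}h^{-d}$. This is less than the variance cost, of order $h^{-d}$, paid on the uncopied rows. In a window containing many blocks, a fraction $\eta^d$ of the points carries almost all the weight, and the reward rises to order $\eta^{-d/2}h^{-d}$. The coefficient of $h^{-d}$ therefore changes sign at the scale $h_0$, which traps the minimizer.

The exponential taper keeps multiplicities comparable within each window. Consequently no observation dominates the final fit.

For unknown $\beta$ we use Lepski's method, as Yu et al. do. Let $\bar h=(n^{-1/2}\log n)^{1/D}$.

> **Algorithm 2: Adaptive block replication**
>
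> 1. For each $k\ge0$ such that $h^{(k)}=2^{-k}\bar h$ satisfies $n(h^{(k)})^D\ge\log^3n$, let $\hat\tau_k$ be the plug-in from `BlockRep`$(h^{(k)})$.
> 2. Set $q_k=\{n^{-1/2}+n^{-1}(h^{(k)})^{-D}\}\log^2n$.
> 3. Return $\hat\tau_{\hat k}$, where $\hat k$ is the least $k$ with $|\hat\tau_k-\hat\tau_j|\le2q_j$ for all $j>k$.

## 3 MAIN RESULTS

### 3.1 Kernel Nonparametric Regression

Let `Alg` be local polynomial regression of degree $\ell\ge0$. Given $b_j$ copies of observation $j$, its fit at $x$ is $P(x)$, where $P$ minimizes
$$\sum_jb_jK\big((X_j-x)/h\big)\big(Y_j-P(X_j)\big)^2$$
over polynomials of degree at most $\ell$.

The learner assigns each row independently and uniformly to one of $V\ge2$ folds. It chooses $\hat h$ to minimize the cross-validated squared error over $h\in(0,1]$, and then refits on all rows. The criterion is $+\infty$ if a required local least-squares problem is singular. The learner of Yu et al. is the case $\ell=0$, $V=2$.

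**Assumption 3.1** (kernel). $K$ is nonnegative, Lipschitz on $\mathbb R^d$, supported in the unit ball and maximal at the origin. We normalize $K(0)=1$.

We take $\beta\le\ell+1$; a smoother $f$ also belongs to $H^{\ell+1}$. This restriction is what yields a bias of order $h^\beta$. Yu et al. obtain that order from $|f(x)-f(x')|\le C|x-x'|^\beta$, which for $\beta>1$ holds only for constants.

**Theorem 1.** *Assume (model), (kernel) and $\beta\le\ell+1$. There are constants $\eta_0,C>0$ such that the following holds for each fixed $\eta\le\eta_0$ and all large $n$. Suppose*
$$nh_0^d\ge\log^3n,\qquad\nu:=nh_0^{2\beta+d}\le1.$$
*Then, with probability at least $1-C_\eta(\log^{-3}n+\sqrt\nu)$, Algorithm 1 adds at most $C\eta^{d/2}n$ rows and*
$$\eta^2h_0\le\hat h\le h_0/\eta.$$

The theorem covers every undersmoothed order, down to $\log^3n$ points per window. No smoothness of $p$ is required.

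**Theorem 2.** *Assume in addition (SF) with $\gamma=0$, $K\in W^{\zeta+1,\infty}(\mathbb R^d)$ and $\beta>\zeta+d/2$.*

*(a) If $\beta>2\zeta$, Algorithm 1 with $h_0=n^{-1/(\beta+D)}$ satisfies*
$$\tau(\hat f)-\tau(f)=O_P\big(n^{-1/2}+n^{-\beta/(\beta+D)}\big).$$

*(b) If $\beta>2\zeta+d$, Algorithm 1 with $h_0=\bar h$ gives an efficient plug-in, and Algorithm 2 is also efficient.*

*(c) For every $\beta\in(\zeta+d/2,\ell+1]$, the error of Algorithm 2 is*
$$O_P\big(\{n^{-1/2}+n^{-\alpha_0/(\alpha_0+D)}\}\log^{D+2}n\big).$$

*The bounds in (a) and (c) are uniform over all $(f,p,\tau)$ satisfying the assumptions.*

In (b), a single fit, computed without knowing $\beta$, is efficient for every functional of order $\zeta$. The exponent of Yu et al. is $\alpha/(\alpha+D)$ with $\alpha=\beta-\zeta$. Ours is strictly larger for $\zeta\ge1$, because then $\alpha_0>\beta-\zeta$.

### 3.2 Nonlinear Learners

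We now impose no form on `Alg`. Partition $\Omega$ into cells of side $s$, with $s^{-d}\le n$. The *core* of a cell is the concentric cube of side $s/2$. An *$s$-sample* consists of one row $(x_i,y_i)$ in each core, each repeated $\lceil3\log_2n\rceil$ times.

**Assumption 3.2** (accuracy of order $r$). Let $r>\zeta+d/2$ be an integer. On an $s$-sample with $s$ small, the output of `Alg` satisfies, for all $g\in H^r$,
$$\|\hat f-g\|_0+s^{D/2}\|\hat f-g\|_{\zeta,\infty}\le C\Big(\max_i|y_i-g(x_i)|+s^r\|g\|_r\Big).$$
This holds with probability tending to one over the learner's randomness, uniformly in the sample.

Lemma 11 verifies this for cross-validation over an arbitrary library that contains an interpolator of nearly minimal $H^r$ norm. Examples are the regularization paths, including the endpoint zero, of Matérn kernel ridge regression and of least squares with a nonquadratic penalty comparable to $\|\cdot\|_r^2$.

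> **Algorithm 3: Selection and replication**
>
> 1. Choose $s,h$ with integer reciprocals such that $s^{-D}\asymp\sqrt n/\log^4n$ and $h\asymp s\,n^{1/(2r)}\log n$.
> 2. Set aside $\lfloor n/\log n\rfloor$ rows. On the others, compute the local polynomial fit $\tilde f$ of degree $r-1$, with a smooth kernel satisfying (kernel) and bandwidth $(2\log^3n/n)^{1/d}$.
> 3. Let $g=\Pi\tilde f$, where $\Pi$ is the $L^2(\Omega)$ projection onto tensor-product splines of degree $r$ with simple knots at spacing $h$.
> 4. In each core, select the set-aside row that minimizes $|Y_i-g(X_i)|$. Run `Alg` on the resulting $s$-sample. If a core is empty, return zero.

**Theorem 3.** *Assume (model), (SF) and accuracy of order $r\ge\max(\beta,\gamma)$. Suppose the errors have a density bounded away from zero near the origin. If*
$$\frac1{\alpha_\gamma}+\frac1r<\frac1D,\qquad\alpha_\gamma>0,$$
*then Algorithm 3 gives `Alg` only $o(\sqrt n)$ rows, and $\tau(\hat f)$ is efficient.*

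For learners of high enough order, the condition reduces to $\alpha_\gamma>D$. This means $\beta>2\zeta+d$ when $\gamma=0$, and $\beta>2\zeta+d/2$ when $\gamma\ge\beta-2\zeta$. In particular, $\beta>d/2$ suffices for $\int f^2$, and for $\int f\log f$ when $f$ is bounded away from zero.

### 3.3 Optimality

**Theorem 4.** *Let the design be uniform, the errors Gaussian, and $\beta>\zeta$. There is $c>0$ such that the following holds for all large $n$. For every possibly randomized estimator $\hat f$ with values in $H^\zeta$, some pair $(f,\tau)$ satisfying (model) and (SF) has*
$$\mathbb P\Big(|\tau(\hat f)-\tau(f)|\ge c\max\{n^{-1/2},n^{-\alpha_\gamma/(\alpha_\gamma+D)}\}\Big)\ge c.$$

This covers every learner combined with every modification of the data that does not use $\tau$. Within this class, the rate in Theorem 2(a) is optimal, and for $\gamma=0$ a uniform root-$n$ rate is possible exactly when $\beta\ge2\zeta+d$. The threshold $\alpha_\gamma=D$ of Theorem 3 cannot be lowered either.

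## 4 CONCLUDING DISCUSSION

**Mode of convergence:** Our bounds are in probability, whereas Yu et al. state their adaptive bound in mean square. Assumption (SF) is local, so a moment bound would need further control of $\tau$.

**Constants:** The threshold $\eta_0$ depends on the learner, the density bounds and the noise. We have not optimized it and report no experiments.

**The pilot fit:** In Algorithm 3, $\tau(g)$ is itself efficient. Theorem 3 shows that this property can be transferred to the black box through a few unaltered observations. Whether a scheme that ignores the responses can do this for nonlinear learners remains open. We do not verify Assumption 3.2 for neural networks trained by gradient descent.

# Supplementary Materials

## A Related Work

**Undersmoothing.** The idea of undersmoothing through replication is due to Yu et al. (2026). The bias–variance calculation at a bandwidth chosen by hand is classical (Goldstein and Messer, 1992), and Appendix C of Yu et al. mentions the value $2\zeta+d$ without proof. Our contribution is to reach it through the learner's own cross-validation and to prove it optimal. That dependent errors shift cross-validated bandwidths is well known (Chu and Marron, 1991). We know of no earlier use of a spatial pattern of multiplicities to prescribe the bandwidth.

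**Plug-in and corrected estimators.** The small bias of projections, used in Theorem 3, appears in Newey et al. (1998) and Bickel and Ritov (2003). The latter also show that a rate-optimal fit cannot be efficient uniformly over very large classes of linear functionals. Theorem 4 quantifies a conflict of the same kind. Cho et al. (2023) debias many functionals at once by updating the fitted distribution. Methods that use the form of $\tau$ fall outside Theorem 4 and can need less smoothness (Bickel and Ritov, 1988; Laurent, 1997; Koltchinskii and Li, 2023; Gu, 2026).

**Data selection.** Algorithm 3 follows the idea of machine teaching by subset selection (Ma et al., 2018; Dasgupta et al., 2019; Barak-Pelleg and Berend, 2026). Here the teacher has only an estimate of $f$, and must convey it with $L^2$ error $o_P(n^{-1/2})$.

## B Auxiliary Results and Definitions

Constants $c,C$ do not depend on $\eta$, $n$ or $h_0$, while $c_\eta,C_\eta$ may depend on $\eta$. We first take $\eta$ small and then $n$ large.

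### B.1 Standard inequalities

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies that, for a fixed matrix $A$ and any fixed $a$,
$$|\varepsilon^\top A\varepsilon-\sigma^2\operatorname{tr}A|\le C_a\|A\|_F\log n\tag{B.1}$$
with probability at least $1-n^{-a}$. Also $\operatorname{Var}(\varepsilon^\top A\varepsilon)\le C\|A\|_F^2$.

Let $Q$ be a cube of side $s\le1$ and let $u\in H^k(Q)$. The Bramble–Hilbert lemma (Brenner and Scott, 2008, Chapter 4) gives a polynomial $P$ of degree less than $k$ with
$$\|u-P\|_{L^2(Q)}\le Cs^k\|u\|_{H^k(Q)},\qquad\|u-P\|_{W^{j,\infty}(Q)}\le Cs^{k-j-d/2}\|u\|_{H^k(Q)}\tag{B.2}$$
for $j<k-d/2$. For $k>\zeta+d/2$ and $s\le1$, the rescaled Sobolev inequality is
$$\|u\|_{\zeta,\infty}\le Cs^{-D/2}(\|u\|_0+s^k\|u\|_k).\tag{B.3}$$

**Lemma 5.** *There is $N_0=N_0(d,\ell)$ with the following property. If a cube $Q$ is split into $N_0^d$ equal subcubes, every polynomial $P$ of degree at most $\ell$ satisfies $|P|\ge\frac12\sup_Q|P|$ throughout one of them.*

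*Proof.* Rescale to the unit cube. Equivalence of norms gives $\sup|\nabla P|\le C\sup|P|$. For $N_0$ large, take a subcube containing a maximizer of $|P|$. ∎

### B.2 The design event

Let $H=\{m>1\}$. Under the conditions of Theorem 1, $n^c\le R\le h_0^{-d}\le n$. Hence $H$ contains $G$ and lies within distance $h_0\log n$ of it. This gives
$$|B|=\eta^d|G|,\qquad|H\setminus G|\le C|G|/\log^2n,\qquad R\log^2n=o(h_0^{-d}).\tag{B.4}$$

Let $a_{iv}$ be the number of copies of observation $i$ in fold $v$. Its training count for that fold is $b_{iv}=m_i-a_{iv}$. Call a dyadic cube $Q$ *regular* if

- it contains at most $2p_{\max}n|Q|$ design points, and
- for each $v$, it contains at least $p_{\min}n|Q|/4$ points with $b_{iv}\ge m_i/2$.

Since $\mathbb P(b_{iv}\ge m_i/2\mid X_i,G)\ge1/2$, Chernoff's bound shows that $Q$ is irregular with probability at most $Ce^{-cn|Q|}$.

Let $\mathcal E$ be the event that all dyadic cubes with $n|Q|\ge\log^{3/2}n$ are regular, and that
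$$0.9\le\frac{b_{iv}}{(1-1/V)\lceil R\rceil}\le1.1\qquad\text{for all }X_i\in B\text{ and all }v.\tag{B.5}$$
Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E^c)\le1/n$. The event does not involve the errors.

Put $\underline h=(\log^2n/n)^{1/d}$. Every cube in $\Omega$ contains a dyadic cube of comparable size and is covered by boundedly many of them. So on $\mathcal E$, both counts above are of order $n|Q|$ for every cube of side at least $c\underline h$. In particular,
$$\sum_i(m_i-1)\le CnR(\eta^d+\eta^{2d})|G|\le C\eta^{d/2}n,$$
which is the row count in Theorem 1.

### B.3 Local polynomial weights

Let $z(u)$ be the vector of monomials of degree at most $\ell$. Put $e=z(0)$, $u_j=(X_j-x)/h$ and $M=\sum_jb_jK(u_j)z(u_j)z(u_j)^\top$. The fit is $\sum_jW_j(x)Y_j$, where
$$W_j(x)=b_jK(u_j)\,e^\top M^{-1}z(u_j).$$
These weights reproduce polynomials of degree at most $\ell$, so they sum to one. Define
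$$\lambda(x)=e^\top M^{-1}e=\sup_P\frac{P(x)^2}{\sum_jb_jK(u_j)P(X_j)^2}.$$
With maxima and sums taken over the window $|X_j-x|\le h$, direct substitution gives
$$\sum_jW_j(x)^2\le\lambda(x)\max_jb_j,\qquad W_i(X_i)=b_i\lambda(X_i),\qquad\lambda(x)\ge\frac1{\sum_jb_j}.\tag{B.6}$$

**Lemma 6.** *On $\mathcal E$, let $h\ge\underline h$, and let the counts be $(m_j)$ or $(b_{jv})$.*

*(i) If $x\notin B$ or $h\le\eta^2h_0$, then $\lambda(x)\le C/\{m(x)\,n(h\wedge h_0)^d\}$.*

*(ii) If $x\in G$ and $h\ge h_0$, then $\lambda(x)\le C/\{R\eta^dn(h\wedge Th_0)^d\}$.*

*(iii) If $h\in\mathcal I:=[\eta^2h_0,h_0/\eta]$, then $|W_j(x)|\le C_\eta/(nh_0^d)$. If $K\in W^{\zeta+1,\infty}$, this bound persists after applying up to $\zeta+1$ of the operators $h\partial_{x_1},\dots,h\partial_{x_d},h\partial_h$.*

*Proof.* Choose $\kappa\in(0,1)$ with $K\ge1/2$ on $[-\kappa,\kappa]^d$. Suppose a cube $Q\ni x$ has side at most $\kappa h$, and each of its $N_0^d$ subcubes has total count at least $w$. Lemma 5 gives
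$$\sum_jb_jK(u_j)P(X_j)^2\ge\frac w8\sup_QP^2,\tag{B.7}$$
so $\lambda(x)\le8/w$.

For (i), take $Q\subset\Omega$ of side $\kappa(h\wedge h_0)$, lying inside the block of $x$ if $x\in B$. Then $m\ge c\,m(x)$ on $Q$.

For (ii), take $Q\subset G$ of side $\kappa(h\wedge Th_0)$. For small $\eta$, whole tiles fill a fraction at least $2^{-d}$ of each subcube. Thus $w\ge cR\eta^dn|Q|$.

For (iii), multiplicities within a window are comparable up to $C_\eta$. Applying (B.7) with side $\kappa h$ gives $M\succeq c_\eta m(x)nh^dI$. The entries of $M$ and their stated derivatives are at most $C_\eta m(x)nh^d$. Now differentiate the formula for $W_j$. ∎

## C Proof of Theorem 1

Work on $\mathcal E$, and condition on the design, $G$ and the folds unless stated otherwise. Let $e_{iv}$ be the fit trained without fold $v$, evaluated at $X_i$, minus $f(X_i)$. Write $e_{iv}=\mu_{iv}+\xi_{iv}$, where $\mu_{iv}$ is nonrandom and $\xi_{iv}=\sum_jW_j(X_i)\varepsilon_j$. Minimizing the cross-validation criterion is the same as minimizing
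$$\Delta(h)=\sum_{i,v}a_{iv}\big(e_{iv}^2-2\varepsilon_ie_{iv}\big).$$
We bound $\Delta$ from below outside $\mathcal I$ and from above at $h_0$.

Call $i$ *single* if $m_i=1$ and *copied* otherwise. In C.1 and C.2, $h\ge\underline h$ is fixed. "With high probability" means with probability at least $1-n^{-a}$, for a fixed $a$ as large as needed.

### C.1 Non-overlapped Term

**Proposition 7.** *With high probability, the single indices contribute at least $-C\log n$ to $\Delta(h)$. If $h\le h_0$, they contribute at least $ch^{-d}$.*

*Proof.* A single index is validated in one fold; write $e_i$ for its error there. The noises of the single indices in fold $v$ are independent of the fit trained without that fold. The sub-Gaussian tail bound, applied in each fold, gives
$$2\sum\varepsilon_ie_i\le\tfrac12\sum e_i^2+C\log n.$$
It remains to show that $\sum e_i^2\ge ch^{-d}$ for $h\le h_0$.

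The weights sum to one and at most $Cnh^d$ of them are nonzero. Hence $\mathbb Ee_i^2\ge c/(nh^d)$. Also $\mathbb Ee_i^4\le C(\mathbb Ee_i^2)^2$. By the Paley–Zygmund inequality, the number of single indices with $e_i^2\ge c/(nh^d)$ has mean at least $cn$.

Group the noises by dyadic cells of side comparable to $h$. There are $O(h^{-d})$ groups, and changing one group changes this number by at most $Cnh^d$. By McDiarmid's inequality, the number exceeds half its mean with probability at least $1-\exp(-ch^{-d})$. Finally, $h^{-d}\ge n^c$. ∎

### C.2 Overlapped Term

Let $\bar m_i$ be the largest multiplicity in the window at $X_i$. Let $\lambda_{iv}$ be $\lambda(X_i)$ for the training counts of fold $v$. Put
$$\Lambda(h)=\sum_{i\text{ copied}}\sum_va_{iv}\bar m_i\lambda_{iv}.$$

**Proposition 8.** *With high probability, the copied indices contribute at least $-C\Lambda(h)-CR\log^2n$ to $\Delta(h)$. Moreover,*
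$$\Lambda(h)\le\begin{cases}C\eta^{d/2}h^{-d},&h\le\eta^2h_0,\\ C\eta^{d/2}h_0^{-d},&h\ge h_0/\eta.\end{cases}$$
*At $h=h_0$, the terms of $\Lambda$ with $X_i\notin B$ sum to at most $C\eta^{d/2}h_0^{-d}$.*

*Proof.* Fix a fold and drop $v$ from the notation. With $\theta=1/\log n$, we have $e_i^2\ge\theta e_i^2\ge\theta\mu_i^2/2-\theta\xi_i^2$. The contribution is therefore at least
$$\sum a_i\big(\tfrac\theta2\mu_i^2-2\varepsilon_i\mu_i\big)-\theta\sum a_i\xi_i^2-2\sum a_i\varepsilon_i\xi_i.$$
Since $a_i\le2R$, the following bounds hold with high probability.

- The sub-Gaussian tail bound gives $|\sum a_i\varepsilon_i\mu_i|\le C(R\log n\sum a_i\mu_i^2)^{1/2}$. So the first sum is at least $-CR\log^2n$.
- The form $\sum a_i\xi_i^2$ is positive semidefinite, with trace at most $\Lambda$ by (B.6). By (B.1), it is at most $C\Lambda\log n$.
- The form $\sum a_i\varepsilon_i\xi_i$ has trace at most $\Lambda$ and squared Frobenius norm at most $2R\Lambda$, again by (B.6). By (B.1), it is at most $C\Lambda+CR\log^2n$.

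This proves the first claim.

For $h\le\eta^2h_0$, Lemma 6(i) gives $\Lambda\le C(nh^d)^{-1}\sum_{\text{copied}}\bar m_i$. The set within distance $\eta^2h_0$ of $B$ has volume at most $3^d\eta^d|G|$, and there $\bar m_i\le2R$. Elsewhere in $H$, $\bar m_i\le2\eta^{2d}R$. Hence $\Lambda\le CR|G|\eta^dh^{-d}=C\eta^{d/2}h^{-d}$.

For $h\ge h_0$, use Lemma 6(ii) on $G$, and Lemma 6(i) with (B.4) on $H\setminus G$. The sets $B$, $G\setminus B$ and $H\setminus G$ contribute at most
$$C\eta^{-d/2}(h\wedge Th_0)^{-d},\qquad C\eta^{d/2}(h\wedge Th_0)^{-d},\qquad C\eta^{-d/2}h_0^{-d}/\log^2n,$$
respectively. The remaining claims follow. ∎

We now make these bounds uniform in $h$. By (B.7), the local Gram matrices have smallest eigenvalue at least $n^{-C}$. Except with unconditional probability $C/n$, all $|Y_i|$ and $|\varepsilon_i|$ are at most $n$. Then $\Delta$ is $n^C$-Lipschitz on $[\underline h,1]$. Apply Propositions 7 and 8 on a net of polynomial size, and use (B.4). For small $\eta$, except with probability $C/n$,
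$$\Delta(h)\ge ch^{-d}\ \text{ on }[\underline h,\eta^2h_0],\qquad\Delta(h)\ge-h_0^{-d}\ \text{ on }[h_0/\eta,1].\tag{C.1}$$

### C.3 Very Small Bandwidths

In this subsection probabilities also refer to the design and the folds. Define $h_-$ by $nh_-^d=\sqrt{\log n}$.

Count the single points with no other design point within distance $h_-$. Given $G$, this count has mean at least $ne^{-C\sqrt{\log n}}$. Moving one point changes it by a bounded amount, by a packing argument. So its variance is at most $Cn$ by the Efron–Stein inequality. Such a point therefore exists except with probability $n^{-1/2}$, and then the criterion is infinite for all $h\le h_-$.

For $h\in[h_-,\underline h]$, call $i$ *bad* if an irregular dyadic cube with $n|Q|\ge\log^{1/3}n$ meets the ball of radius $\underline h$ about $X_i$. There are $O(\log^2n)$ cubes to check, so
$$\mathbb P(i\text{ bad}\mid X_i,G)\le\exp(-c\log^{1/3}n).$$
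Since $\mathbb E\sum m_i\le Cn$, Markov's inequality gives $\sum_{\text{bad}}m_i(1+\varepsilon_i^2)\le n/\log^3n$, except with probability $o(\log^{-3}n)$. Because $e^2-2\varepsilon e\ge-\varepsilon^2$, the bad indices contribute at least $-n/\log^3n$ to $\Delta(h)$.

Lemma 6(i), Propositions 7 and 8, and the net argument used only two kinds of counts. These are counts in cubes of side comparable to $h$ that meet the windows of the validated points, and counts in cubes of side at least $c\eta^2h_0$. Both are controlled when we sum only over indices that are not bad, and at least $n/2$ such indices are single. That part of $\Delta$ is thus at least $ch^{-d}\ge cn/\log^2n$, uniformly in $h$. Hence $\Delta>0$ on $[h_-,\underline h]$.

### C.4 The Criterion at the Target

**Proposition 9.** *Except with probability $C_\eta(\log^{-3}n+\sqrt\nu)$,*
$$\Delta(h_0)\le-(c\eta^{-d/2}-C)h_0^{-d}.$$

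*Proof.* Write $\Delta(h_0)=Z+Z'$, where
$$Z=\sum a_{iv}(\xi_{iv}^2-2\varepsilon_i\xi_{iv}),\qquad Z'=\sum a_{iv}(\mu_{iv}^2+2\mu_{iv}\xi_{iv}-2\mu_{iv}\varepsilon_i).$$

*Mean of $Z$.* By (B.6),
$$\mathbb E_\varepsilon Z\le\sigma^2\sum_{i,v}a_{iv}\lambda_{iv}\Big(\max_{|X_j-X_i|\le h_0}b_{jv}-2b_{iv}\Big).$$
For $X_i\in B$, the bracket is at most $-R/3$ by (B.5). The total count in the window is at most $CR\eta^dnh_0^d$, so $\lambda_{iv}\ge c/(R\eta^dnh_0^d)$. There are at least $cn\eta^d|G|$ such indices, each with $\sum_va_{iv}\ge R$. Together they contribute at most
$$-cR|G|h_0^{-d}=-c\eta^{-d/2}h_0^{-d}.$$
The other copied indices contribute at most $C\eta^{d/2}h_0^{-d}$, by Proposition 8. Single indices have $\bar m_i\le3$, so they contribute at most $Ch_0^{-d}$, by Lemma 6(i).

*Variance of $Z$.* By Lemma 6(iii), the $(j,k)$ entry of the matrix of $Z$ is at most $C_\eta m_j/(nh_0^d)$ in absolute value. It vanishes unless $|X_j-X_k|\le2h_0$. Therefore
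$$\operatorname{Var}_\varepsilon Z\le\frac{C_\eta\sum_jm_j^2}{nh_0^d}\le C_\eta(1+R^2|G|)h_0^{-d}\le C_\eta T^{-d}h_0^{-2d}.$$
So $Z\le\mathbb E_\varepsilon Z+h_0^{-d}$, except with probability $C_\eta\log^{-3}n$.

*The bias part $Z'$.* Partition $\Omega$ into cubes $Q$ of side comparable to $h_0$. Let $Q^*\subset\Omega$ be a cube of side $O(h_0/\eta)$ containing every point of $\Omega$ within $h_0/\eta$ of $Q$. Let $P_Q$ be the polynomial in (B.2) for $f$ on $Q^*$, with $k=\beta$. Polynomial reproduction and Lemma 6(iii) give
$$U:=\sum a_{iv}\mu_{iv}^2\le C_\eta\sum_Q\Big(\sup_Qm\Big)\sum_{X_j\in Q^*}(f-P_Q)^2(X_j).$$
The position of $G$ is uniform and independent of the design, so $\mathbb E\sup_Qm\le1+CR|G|\le C_\eta$. By (B.2) and the bounded overlap of the cubes $Q^*$,
$$\mathbb E[U\mathbf 1_{\mathcal E}]\le C_\eta nh_0^{2\beta}=C_\eta\nu h_0^{-d}.$$
We also have $\mathbb E_\varepsilon\sum a_{iv}\xi_{iv}^2\le C_\eta h_0^{-d}$ and $\mathbb E_\varepsilon(\sum a_{iv}\mu_{iv}\varepsilon_i)^2\le CRU$. The Cauchy–Schwarz inequality now gives $\mathbb E[|Z'|\mathbf 1_{\mathcal E}]\le C_\eta\sqrt\nu\,h_0^{-d}$. So $|Z'|\le h_0^{-d}$, except with probability $C_\eta\sqrt\nu$. ∎

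*Proof of Theorem 1.* For small $\eta$, Proposition 9 gives $\Delta(h_0)\le-2h_0^{-d}$. By (C.1) and C.3, $\Delta\ge-h_0^{-d}$ outside $\mathcal I$. Since $\Delta$ is continuous on $\mathcal I$, its minimum is attained, and every minimizer lies in $\mathcal I$. ∎

## D Proof of Theorem 2

For the fit on all rows, write $\hat f_h-f=\mu_h+\xi_h$, with $\xi_h=\sum_jW_j\varepsilon_j$. From here on, constants may depend on $\eta$.

**Lemma 10.** *On $\mathcal E$, with suprema over $h\in\mathcal I$:*

*(i) $\sup\|\mu_h\|_j\le Ch_0^{\beta-j}$ for $j\le\zeta$, and $\sup\|\mu_h\|_{\zeta,\infty}\le Ch_0^{\beta-D/2}$.*

*(ii) $\mathbb E_\varepsilon\sup\|\xi_h\|_\zeta^2\le C/(nh_0^D)$. Except with probability $C/n$, $\sup\|\xi_h\|_{\zeta,\infty}^2\le C\log n/(nh_0^D)$.*

*(iii) $\mathbb E_\varepsilon\sup(\int u\xi_h)^2\le C\|u\|_0^2/n$ for every $u\in L^2$.*

*(iv) $\sup|\int t\xi_h-S_n|=o_P(n^{-1/2})$.*

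*The same statements hold with all multiplicities equal to one, whenever $h_0\to0$ and $nh_0^d\ge\log^3n$.*

*Proof.* (i) On a cube $Q$ from C.4,
$$\mu_h=\sum_jW_j\,(f-P_Q)(X_j)-(f-P_Q).$$
By Lemma 6(iii) and (B.2), its derivatives of order $j\le\zeta$ are bounded on $Q$ by $Ch_0^{\beta-j-d/2}\|f\|_{H^\beta(Q^*)}$. Taking the maximum over $Q$ gives the uniform bound. Squaring, integrating and summing gives the others.

(ii) For a Hilbert-valued function $F$ on $\mathcal I$,
$$\sup\|F\|^2\le C\int_{\mathcal I}\big(\|F\|^2+\|F\|\,\|h\partial_hF\|\big)\frac{dh}h.\tag{D.1}$$
By Lemma 6(iii), the spatial derivatives of order at most $\zeta$ of $\xi_h$ and $h\partial_h\xi_h$ are pointwise sub-Gaussian with variance proxy $C/(nh_0^D)$. Then (D.1) gives the first claim. For the second, take a union bound over a polynomial net in $(x,h)$. This suffices because the derivatives of $\xi_h$ are $n^C$-Lipschitz when $\max|\varepsilon_i|\le n$.

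(iii) Write $\int u\xi_h=n^{-1}\sum_jv_j\varepsilon_j$, with $v_j=n\int uW_j$. Both $v_j^2$ and $(h\partial_hv_j)^2$ are at most $Ch^{-d}\int_{|x-X_j|\le h}u^2$. Each $x$ lies in at most $Cnh^d$ of these balls, so
$$\frac1n\sum_j\{v_j^2+(h\partial_hv_j)^2\}\le C\|u\|_0^2.\tag{D.2}$$
Now apply (D.1).

(iv) Take $u=t$. By (D.1), (D.2) and dominated convergence, it suffices to show, for each fixed ratio $h/h_0$, that
$$\mathbb E\big[\mathbf 1_{\mathcal E}\{v_1-(t/p)(X_1)\}^2\big]\to0.$$
By (D.2) and density in $L^2$, we may assume $t$ is continuous on $\Omega$.

Condition on $X_1=y$, an interior Lebesgue point of $p$. With probability tending to one, $m=1$ within distance $2h$ of $y$. Let $\Gamma=\int Kzz^\top$, which is positive definite. For fixed $|w|\le1$, the matrix $M/(nh^d)$ at $x=y-hw$ converges in probability to $p(y)\Gamma$. Indeed, with unit counts its mean converges by the Lebesgue point property, and its variance is $O(1/(nh^d))$.

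The quantity $nh^dW_1$ is bounded on $\mathcal E$. Hence, in probability,
$$v_1=\int t(y-hw)\,nh^dW_1(y-hw)\,dw\ \longrightarrow\ \frac{t(y)}{p(y)}\,e^\top\Gamma^{-1}\!\int Kz=\frac{t(y)}{p(y)},$$
where we used $\int Kz=\Gamma e$. Bounded convergence finishes the proof. With unit multiplicities, the same arguments apply. ∎

*Proof of Theorem 2.* Suppose $nh_0^D\ge\log^3n$ and $\nu\le1$. By Theorem 1 and Lemma 10, there is an event $\mathcal A$ of probability at least $1-C(\log^{-3}n+\sqrt\nu)$ on which $\hat h\in\mathcal I$ and $\|\hat f-f\|_{\zeta,\infty}\le1/L$. We have $|\int t\mu_h|\le L\|\mu_h\|_0$. So (SF) and Lemma 10(i), (ii) give
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\Big|\tau(\hat f)-\tau(f)-\int t\xi_{\hat h}\Big|\Big]\le C\Big(h_0^{\alpha_0}+\frac1{nh_0^D}\Big).\tag{D.3}$$
By Lemma 10(iii), also $\mathbb E[\mathbf 1_{\mathcal A}|\int t\xi_{\hat h}|]\le Cn^{-1/2}$.

**Rate part.** If $\beta>2\zeta$, then $\alpha_0=\beta$, and $h_0=n^{-1/(\beta+D)}$ gives $\nu\to0$. This proves (a).

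**CLT part.** If $\beta>D$ and $h_0=\bar h$, then $\nu\to0$ and the right side of (D.3) is $o(n^{-1/2})$. Lemma 10(iv) proves (b) for Algorithm 1.

**Adaptivity part.** We follow the usual argument (Lepski and Spokoiny, 1997). Let $k^*$ be the least $k$ with $h^{(k)}\le n^{-1/(\alpha_0+D)}/\log n$. Since $\alpha_0+D\le2\beta+d$, the value of $\nu$ at any $k\ge k^*$ is at most $2^{k^*-k}/\log n$. For these $k$, the second term on the right of (D.3) dominates the first.

By Markov's inequality and a union bound over $O(\log n)$ indices, with probability tending to one,
$$|\hat\tau_k-\tau(f)|\le q_k\qquad\text{for all }k\ge k^*.$$
As $q_k$ increases in $k$, this implies $\hat k\le k^*$ and $|\hat\tau_{\hat k}-\tau(f)|\le3q_{k^*}$, which is (c). If $\beta>D$, then $k^*=0$ for large $n$. So $\hat k=0$ with probability tending to one, which completes (b). ∎

## E Proof of Theorem 3

We use the standard approximation and inverse inequalities for splines (Schumaker, 2007). For $0\le j\le k\le r$,
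$$\|u-\Pi u\|_j\le Ch^{k-j}\|u\|_k,\qquad\|\Pi u\|_j\le Ch^{-j}\|\Pi u\|_0.$$
The spline space has dimension $O(h^{-d})$. The hypothesis and the choice of $s$ and $h$ imply
$$\beta>2\zeta+d/2,\qquad h^{\alpha_\gamma}=o(n^{-1/2}),\qquad h^{-D}\le s^{-D}=o(\sqrt n).$$
The number of rows is $s^{-d}\lceil3\log_2n\rceil=o(\sqrt n)$.

**The pilot.** Write $\tilde f-f=\mu+\xi$, and apply Lemma 10 with unit multiplicities. Since $\beta>d/2$, we have $\|\mu\|_0=o_P(n^{-1/2})$. Summing Lemma 10(iii) over an orthonormal spline basis gives $\|\Pi\xi\|_0^2=O_P(h^{-d}/n)$. With the spline inequalities and (B.3), it follows that
$$\|g-f\|_\zeta^2=O_P(h^{2\beta-2\zeta}+h^{-D}/n)=o_P(n^{-1/2}),$$
$$\|g-f\|_{\zeta,\infty}=O_P(h^{\beta-D/2}+h^{-\zeta-d}n^{-1/2})=o_P(1).$$
By orthogonality,
$$\int t(g-f)=\int(\Pi t)(\mu+\xi)-\int(t-\Pi t)(f-\Pi f).$$
The last integral is $O(h^{\beta+\gamma})=o(n^{-1/2})$. Since $\Pi t\to t$ in $L^2$, Lemma 10(iii) and (iv) give
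$$\int t(g-f)=S_n+o_P(n^{-1/2}).$$
Here we used that omitting $o(n)$ rows changes $S_n$ by $o_P(n^{-1/2})$.

**The selection.** Put $\delta=\log^3n/(ns^d)$, so that $\delta=o(n^{-1/2})$. Condition on $g$, with $\|g-f\|_{0,\infty}$ small. Each set-aside row falls in a given core and has $|Y_i-g(X_i)|\le\delta$ with probability at least $cs^d\delta$. So every core contains such a row, except with probability $n\exp(-c\log^2n)$.

**The transfer.** The inverse inequality gives $s^r\|g\|_r=O_P((s/h)^r)=o_P(n^{-1/2})$. By Assumption 3.2,
$$\|\hat f-g\|_0=o_P(n^{-1/2}),\qquad\|\hat f-g\|_{\zeta,\infty}=o_P(s^{-D/2}n^{-1/2})=o_P(n^{-1/4}).$$
Combine these with the bounds for the pilot, and apply (SF) to $\hat f-f$. ∎

**Lemma 11.** *Let $r>\zeta+d/2$. Suppose `Alg` chooses among arbitrary fitting rules by $V$-fold cross-validation and then refits. Suppose one rule, preferred in case of ties, returns an interpolant whose $H^r$ norm is within a constant factor of the smallest possible. Then Assumption 3.2 holds.*

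*Proof.* Except with probability $Vn^{-2}$, every training set contains every distinct row. The interpolating rule then has zero validation error and is chosen.

Let $\delta=\max_i|y_i-g(x_i)|$. Take a smooth $\psi$ supported in $(-1/4,1/4)^d$ with $\psi(0)=1$. The function
$$g+\sum_i\big(y_i-g(x_i)\big)\psi\big((\cdot-x_i)/s\big)$$
interpolates the data and has $H^r$ norm at most $\|g\|_r+C\delta s^{-r}$. Therefore $u=\hat f-g$ satisfies $|u(x_i)|\le\delta$ and $s^r\|u\|_r\le C(\delta+s^r\|g\|_r)$.

Cover $\Omega$, with bounded overlap, by cubes $Q$ made of $N_0^d$ cells, where $N_0=N_0(d,r-1)$. Apply Lemma 5 to the polynomial in (B.2). Each cell contains some $x_i$, so
$$\sup_Q|u|\le C\big(\delta+s^{r-d/2}\|u\|_{H^r(Q)}\big).$$
Squaring, integrating and summing gives $\|u\|_0\le C(\delta+s^r\|u\|_r)$, a sampling inequality of the type in Narcowich et al. (2005). Inequality (B.3) gives the remaining bound. ∎

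## F Proof of Theorem 4

The bound $n^{-1/2}$ follows from Le Cam's two-point argument, with $\tau(f)=\int f$ and two constant functions. So assume $\alpha:=\alpha_\gamma\le D$. Take $h\asymp n^{-1/(\alpha+D)}$ with $1/h\in\mathbb N$. In both cases of the minimum defining $\alpha$, we have $2\beta\le\alpha+D\le2\beta+d$. Hence
$$nh^{2\beta}\ge c,\qquad nh^{2\beta+d}\le C.\tag{F.1}$$

**The prior.** Let $\phi=\partial_1^\zeta\psi$, where $\psi\in C_c^\infty((0,1)^d)$ and $\|\phi\|_0=1$. Let $\phi_1,\dots,\phi_N$ be its $L^2$-normalized copies on the $N=h^{-d}$ cells of side $h$. Integration by parts gives
$$\|u\|_\zeta^2\ge ch^{-2\zeta}\sum_j\langle u,\phi_j\rangle^2.\tag{F.2}$$
For independent uniform signs $\omega_j$, set
$$u_\omega=N^{-1/2}\sum_j\omega_j\phi_j,\qquad a=c_0h^\beta,\qquad f=au_\omega,\qquad t=c_0h^\gamma u_\omega,$$
$$\tau_\pm(g)=\int tg\pm\|g-f\|_\zeta^2.$$
For small $c_0$, both pairs $(f,\tau_\pm)$ satisfy the assumptions. Moreover,
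$$\max_\pm|\tau_\pm(\hat f)-\tau_\pm(f)|=\Big|\int t(\hat f-f)\Big|+\|\hat f-f\|_\zeta^2=:\mathcal R.$$

**The posterior.** Given the data, the signs are independent, with means
$$\bar\omega_j=\tanh\Big(\frac{a}{\sigma^2\sqrt N}\sum_i\phi_j(X_i)Y_i\Big).$$
Given the design and $\omega$, the argument of $\tanh$ is normal with mean $\omega_jA_j$ and variance $A_j=a^2\sum_i\phi_j(X_i)^2/(N\sigma^2)$. Thus
$$\mathbb E\bar\omega_j^2\le\mathbb E\min(1,A_j+A_j^2)\le2\,\mathbb EA_j=\frac{2na^2}{N\sigma^2}.$$
Let $v=(\langle\hat f,\phi_j\rangle)_{j\le N}$. Given the data and the estimator's randomness, $(\omega\cdot v)^2$ has mean at most $|v|^2(1+|\bar\omega|^2)$. By Markov's inequality, with probability at least $3/4$,
$$|\langle u_\omega,\hat f\rangle|\le\varkappa|v|,\qquad\varkappa^2=\frac4N\Big(1+\frac{2na^2}{\sigma^2}\Big).$$
By (F.1), $\varkappa\le1/4$ for small $c_0$ and large $n$. On this event there are two cases.

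**The fit misses the signal.** Suppose $\langle u_\omega,\hat f\rangle\le a/2$. Then $|\langle u_\omega,\hat f-f\rangle|\ge a/2$. By the definition of $t$ and (F.2),
$$\mathcal R\ge c(h^{\beta+\gamma}+h^{2\beta-2\zeta})\ge ch^\alpha.$$

**The fit is noisy.** Otherwise $|v|\ge a/(2\varkappa)$. The coefficient vector of $f$ has norm $a$, so its distance from $v$ is at least $a/(4\varkappa)$. By (F.2) and (F.1),
$$\mathcal R\ge ch^{-2\zeta}a^2/\varkappa^2\ge c/(nh^D).$$

In both cases $\mathcal R\ge cn^{-\alpha/(\alpha+D)}$. Averaging over $\omega$ and the two functionals, some pair $(f,\tau_\pm)$ has an error at least this large with probability at least $3/8$. ∎
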